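\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Xspl}{X_{[n]}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hM}{\widehat{M}}
\newcommand{\cores}{\widehat{\mathcal{M}}}

\title{A short proof of consistency for modal-set estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The M-cores procedure of Jiang and Kpotufe estimates the \emph{modal-sets} of a density, its local maxima of arbitrary shape, at an explicit rate in Hausdorff distance. We give a short proof of this guarantee: two elementary facts about uniform order statistics, then a deterministic argument at a single length scale. It uses no VC theory, no uniform rates for $k$-NN density estimation and no cluster-tree results. The procedure and the error bound are unchanged, and the failure probability drops from $6\delta$ to $2\delta$.

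The guarantee involves auxiliary parameters of the density, of which the original statement asserts only the existence. We impose two conditions on their choice. Both can always be met, and we show that the theorem is false if either is dropped.
\end{abstract}

\section{Introduction}

A density need not reach its local maxima at isolated points. Data scattered around a curve or a surface may be densest along that whole structure, which is then the natural object to estimate. Jiang and Kpotufe \cite{JK} call such maxima \emph{modal-sets}, and estimate them with a procedure, M-cores, that scans a mutual $k$-NN graph from high to low density. Their main theorem bounds the Hausdorff distance between every modal-set and one of the estimates.

Our contribution is a simpler proof of that theorem (Theorem~\ref{thm:main}). It rests on three observations. First, the procedure evaluates the density estimate only at the $n$ sample points, where a binomial tail bound controls it. Second, a vertex at a high level has short edges by definition, so the decay of the density around a modal-set already confines the relevant component. Third, the first vertex processed near a modal-set has the smallest $k$-NN radius there. Any two nearby sample points within that radius of each other are therefore adjacent, and connectivity follows from a covering. The complete proof is Section~\ref{sec:analysis} and Appendices~\ref{app:support}--\ref{app:integrality}.

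The statement needs one correction. It refers to a separation radius $r_s$ and to functions $l_M,u_M$ that bound the decay of the density, and Proposition~1 of \cite{JK} says that these exist. We prove the theorem with all its original constants for any given $l_M$, once $u_M$ is taken large enough and $r_s$ small enough. We do not prove it for every choice allowed by that proposition, because in that form it is false (Proposition~\ref{prop:counter}).

\subsection*{Related Work}

$\bullet$ The only earlier proof we know is the one in \cite{JK}; our references to it follow the arXiv version. It imports a relative VC bound over all balls \cite{CD10} and uniform bounds on the $k$-NN density estimate \cite{DK14}. It then isolates each modal-set with a separating set, bounds the distance from the modal-set to the sample, and adapts a chain construction from \cite{CDKvL14}. The later work \cite{JJK18} appeals to this analysis without reproving it. The results of \cite{H24,ST26} concern point-modes and other estimators. We keep from \cite{JK} the division into \emph{isolation} and \emph{integrality}, and from \cite{DK14,JK} the idea of following the sample point of highest estimated density near a mode.

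\noindent$\bullet$ Our tools are classical. The mass of a nearest-neighbor ball is well known to be a uniform order statistic (see \cite{BD15}). Tail bounds on $k$-NN radii and coverings by balls were used to study mutual $k$-NN graphs in \cite{BCQY97,MHL09}. The fact that a cover of a connected set has a connected intersection graph is used for density-based clustering in, e.g., \cite{RS20}.

\section{Overview of Results}

\subsection{Basic Setup and Definitions}

Let $\Xspl=\{X_1,\dots,X_n\}$, $n\ge2$, be an i.i.d.\ sample from a distribution $\F$ on $\mathbb{R}^d$ with density $f$. Write $d(x,A)=\inf_{y\in A}\|x-y\|$ and $B(A,r)=\{x:d(x,A)\le r\}$. The Hausdorff distance is $d(A,A')=\max\{\sup_{x\in A}d(x,A'),\sup_{x\in A'}d(x,A)\}$. The unit ball has volume $v_d$, and CC stands for connected component.

\begin{definition}
A nonempty connected set $M$ is a {\bf modal-set} if $f$ equals a constant $f_M$ on $M$ and, for some $r>0$, $f<f_M$ on $B(M,r)\setminus M$.
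\end{definition}

\subsection{Estimating Modal-sets}

\begin{definition}
For $k\le n$, let $r_k(x)$ be the least $r$ such that $B(x,r)$ contains $k$ sample points, and put $f_k(x)=k/(nv_dr_k(x)^d)$. The graph $G(\lambda)$ has as vertices the sample points with $f_k\ge\lambda$. Two vertices $x,x'$ are adjacent when $\|x-x'\|\le\min\{r_k(x),r_k(x')\}$.
\end{definition}

For $0<\delta<1$ put
\[
C_{\delta,n}=16\log(2/\delta)\sqrt{d\log n},\qquad \eps=C_{\delta,n}/\sqrt{k}.
\]
Algorithm~\ref{alg} is the procedure of \cite{JK}, whose parameter $\beta_k$ equals $4\eps$.

\begin{algorithm}[h]
\caption{M-cores \cite{JK}.}\label{alg}
\begin{algorithmic}
\STATE Start with an empty family of cores $\cores$.
\FOR{each sample point $x$, in decreasing order of $f_k$}
\STATE Put $\lambda=f_k(x)$, and let $A$ be the CC of $x$ in $G((1-36\eps)\lambda)$.
\STATE If $A$ meets no core in $\cores$, add the core $\{y\in A:f_k(y)>(1-4\eps)\lambda\}$ to $\cores$.
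\ENDFOR
\STATE \textbf{return} $\cores$.
\end{algorithmic}
\end{algorithm}

\subsection{Consistency Results}

\begin{assumption}\label{ass}
$f$ is continuous and compactly supported. It has finitely many modal-sets, all interior to the support. They account for all its local maxima, in that every CC of a level set $\{f\ge\lambda\}$, $\lambda>0$, contains one.
\end{assumption}

This is Assumption~1 of \cite{JK}. The last sentence is implicit there, and is used at the start of the proof of their Proposition~2.

\begin{proposition}\label{prop:param}
There are $r_s>0$ and, for each modal-set $M$, a radius $r_M>0$ and continuous strictly increasing functions $l_M,u_M$ on $[0,r_M]$ vanishing at $0$, with the following properties.
\begin{itemize}
\item[(a)] $B(M,r_M)$ lies in the support and meets no other modal-set, and on it
\[l_M(d(x,M))\le f_M-f(x)\le u_M(d(x,M)).\]
\item[(b)] For $x,y\in B(M,r_M)$ with $\|x-y\|\le r_M$,
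\[f_M-f(x)\le\tfrac32\,(f_M-f(y))+u_M(\|x-y\|).\]
\item[(c)] For $0\le t\le r_M$, we have $2\,l_M(\min\{r_M,r_s\}/2)\le l_M(t)+l_M(r_M-t)$.
\end{itemize}
Any parameters satisfying (a) can be made to satisfy (b) and (c) by increasing $u_M$ and decreasing $r_s$.
\end{proposition}

The parameters in Proposition~1 of \cite{JK} satisfy (a), and remain valid there when $u_M$ is increased and $r_s$ is decreased. So (b) and (c) restrict the choice of parameters and not the density. In \cite{JK}, $r_s$ also measures the width of a valley around $M$; we do not use this.

\begin{definition}[\cite{JK}]
$k$ is {\bf admissible} for $M$ if
\[
\max\left\{\left(\frac{24\sup f}{l_M(\min\{r_M,r_s\}/2)}\right)^2,\,2^{7+d}\right\}C_{\delta,n}^2\le k\le\frac{v_df_M}{2^{2+2d}}\left(u_M^{-1}\left(\frac{\eps f_M}{2}\right)\right)^dn.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass}, take any parameters as in Proposition~\ref{prop:param}, and let $0<\delta<1$. With probability at least $1-2\delta$, for every modal-set $M$ for which $k$ is admissible there is $\hM\in\cores$ with
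\[
d(M,\hM)\le l_M^{-1}\left(\frac{8C_{\delta,n}}{\sqrt k}\,f_M\right).
\]
The bound tends to $0$ with $C_{\delta,n}/\sqrt k$.
\end{theorem}

The same proof covers the extension in \cite{JK} to $\epsilon_0$-modal sets (Appendix~\ref{app:eps}). We do not treat their separate theorem on pruning.

\begin{remark}[Rates]
Condition (c) holds for every $r_s$ if $l_M$ is convex. Condition (b) holds with $u_M(t)=ct^\alpha$ if $f$ is $\alpha$-H\"older near $M$, $0<\alpha\le2$, and $r_M$ is small. This is immediate for $\alpha\le1$. For $\alpha>1$, meaning that $\nabla f$ is $(\alpha-1)$-H\"older, argue as for Glaeser's inequality \cite{G63}. Take $r_M$ so that $D=f_M-f\ge0$ on $B(M,3r_M)$. Taylor's formula at $y$ gives
\[2D(y+h)\le2D(y+h)+D(y-2h)\le3D(y)+2c\|h\|^\alpha.\]
So, for fixed $\delta$, the range $\log n\lesssim k\lesssim n^{2\alpha/(2\alpha+d)}$ is admissible, as in \cite{JK}. If $l_M(t)=c_1t^{\alpha_1}$, the error is $O((\log n/k)^{1/(2\alpha_1)})$. For $\alpha=\alpha_1=2$ this gives $n^{-1/(4+d)}$ up to logarithms, the minimax rate for point-modes \cite{T90}.
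\end{remark}

\begin{proposition}\label{prop:counter}
If either (b) or (c) is dropped, the conclusion of Theorem~\ref{thm:main} can fail with probability greater than $6\delta$, for parameters that satisfy all of Proposition~1 of \cite{JK}. Without (b), this remains so when the error bound is multiplied by any constant.
\end{proposition}

The examples are in Appendix~\ref{app:counter}, and play no part in the proof of Theorem~\ref{thm:main}. They correspond to two steps of \cite{JK}. The isolation step needs a valley of depth about $36\eps f_M$, while admissibility alone gives $24\eps\sup f$. The integrality step connects the sample points near $M$ to each other, but not to the point being processed.

\section{Analysis Overview}\label{sec:analysis}

We may assume $k\ge2^{7+d}C_{\delta,n}^2$, since otherwise $k$ is not admissible. Randomness enters only through the next two lemmas. They hold for any density and do not mention $M$, so no union bound over modal-sets is needed.

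\begin{lemma}[Neighbor balls]\label{lem:mass}
With probability at least $1-\delta$, every sample point $x$ satisfies $|n\F(B(x,r_k(x)))-k|\le\eps k/4$.
\end{lemma}

\begin{lemma}[No empty balls]\label{lem:empty}
With probability at least $1-\delta$, every ball $B(z,a)$ with $v_d(2a)^d\inf_{B(z,a)}f\ge k/(4n)$ contains a sample point.
\end{lemma}

Assume both events, and fix $M$ for which $k$ is admissible. Define
\begin{gather*}
\rho=\left(\frac{5k}{nv_df_M}\right)^{1/d},\qquad \theta=1-\frac\eps4,\qquad U=B(M,r_M-\rho),\\
K_t=\{x\in B(M,r_M):f(x)\ge(1-t\eps)f_M\}.
\end{gather*}
Note that $K_0=M$. Admissibility says that a step of length $3\rho$ costs little density:

\begin{lemma}[Level sets]\label{lem:level}
We have $\eps\le1/48$ and $l_M(3\rho)\le\eps f_M/2$. For $0\le t\le37$, the set $K_t$ is connected, and
\[K_t\subseteq B(M,r_M-3\rho),\qquad B(K_t,3\rho)\subseteq K_{(3t+1)/2}.\]
\end{lemma}

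These three lemmas are proved in Appendix~\ref{app:support}. By Lemma~\ref{lem:mass}, the average of $f$ over $B(x,r_k(x))$ lies between $\theta f_k(x)$ and $f_k(x)/\theta$. Hence, for a sample point $x\in U$,
\begin{align}
f_k(x)\ge f_M/5\quad&\Longrightarrow\quad r_k(x)\le\rho\ \text{ and }\ \max_{B(x,\rho)}f\ge\theta f_k(x),\label{eq:up}\\
\min_{B(x,\rho)}f\ge f_M/2\quad&\Longrightarrow\quad r_k(x)\le\rho\ \text{ and }\ f_k(x)\ge\theta\min_{B(x,\rho)}f.\label{eq:low}
\end{align}
In \eqref{eq:up}, $r_k(x)\le\rho$ by the definition of $f_k$. In \eqref{eq:low}, it holds because $\F(B(x,\rho))\ge5k/(2n)>\F(B(x,r_k(x)))$.

We now follow a single iteration of the procedure. Each of the next two lemmas gives one direction of the Hausdorff bound; their proofs are in Appendices~\ref{app:isolation} and~\ref{app:integrality}.

\begin{lemma}[Isolation]\label{lem:iso}
$U$ contains a sample point. Let $\hat x$ be the first one processed, and $\lambda=f_k(\hat x)$. Then $\theta\lambda\le f_M$, $r_k(\hat x)\le\rho$ and $\hat x\in B(K_1,\rho)$. Processing $\hat x$ adds a core $\hM\subseteq B(K_5,\rho)$.
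\end{lemma}

\begin{lemma}[Integrality]\label{lem:int}
This core satisfies $M\subseteq B(\hM,\rho)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tilde r=l_M^{-1}(8\eps f_M)$. Lemmas~\ref{lem:iso} and~\ref{lem:level} and (a) give $\hM\subseteq B(K_5,\rho)\subseteq K_8\subseteq B(M,\tilde r)$. Lemma~\ref{lem:level} also gives $\rho\le\tilde r$, so $M\subseteq B(\hM,\tilde r)$ by Lemma~\ref{lem:int}.
\end{proof}

\subsection*{Conclusion}

The consistency of M-cores needs only two properties of the sample: the $k$-NN balls of the sample points have mass close to $k/n$, and balls of half their radius in dense regions are not empty. The rest is a comparison of nested level sets around each modal-set.

\appendix

\section{Supporting lemmas and propositions}\label{app:support}

\begin{proof}[Proof of Proposition~\ref{prop:param}]
Each modal-set is a CC of $\{f\ge f_M\}$, so the modal-sets are compact and disjoint. Take $r_M$ so small that $B(M,r_M)$ lies in the support, meets no other modal-set, and has $f<f_M$ off $M$. The function $m(t)=\min\{f_M-f(x):t\le d(x,M)\le r_M\}$ is nondecreasing and positive for $t>0$. So $l_M(t)=r_M^{-1}\int_0^tm\le m(t)$ will do.

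Let $\omega$ be a continuous strictly increasing modulus of continuity of $f$ on $B(M,r_M)$. Any $u_M\ge\omega$ satisfies (a) and (b). The right side of (c) is at least $l_M(r_M/2)>0$, so (c) holds for all of the finitely many $M$ once $r_s$ is small.
\end{proof}

Write $C=C_{\delta,n}$ and $L=\log(2/\delta)>\log2$. Then $C^2\ge64$, $n\ge k\ge2^{7+d}$ and $4L^2-1\ge L$, so
\begin{equation}\label{eq:num}
n^de^{-C^2/64}=n^{-d(4L^2-1)}\le e^{-L}=\delta/2.
\end{equation}
For fixed $x$, the map $r\mapsto\F(B(x,r))$ is the continuous distribution function of $\|X_j-x\|$. The variables $V_j(x)=\F(B(x,\|X_j-x\|))$ are therefore independent and uniform on $[0,1]$. We use Chernoff's bound \cite[Theorem~2.1]{JLR} in this form: if $N$ is binomial with $\mathbb EN\le m$ and $0\le t\le m$, then each of the events $\pm(N-\mathbb EN)\ge t$ has probability at most $e^{-t^2/(3m)}$.

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
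Let $w=\eps k/4=C\sqrt k/4$. Since $\sqrt k\ge16C$, we have $256\le w\le k/64$. Given $X_i=x$, the mass $\F(B(x,r_k(x)))$ is the $(k-1)$-th smallest of the $n-1$ variables $V_j(x)$, $j\ne i$.

If this mass is below $(k-w)/n$, at least $k-1$ of the variables are below $(k-w)/n$, against a mean of at most $k-w$. If it is above $(k+w)/n$, then $(k+w)/n<1$ and at most $k-2$ of them are below $(k+w)/n$, against a mean in $[k+w-1,k+w]$. Each case has probability at most
\[\exp\left(-\frac{(w-1)^2}{3(k+w)}\right)\le\exp\left(-\frac{w^2}{4k}\right)=e^{-C^2/64}.\]
Sum over both cases and all $i$, and use \eqref{eq:num}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:empty}]
Let $p=k/(2^{d+3}n)$, so that $np\ge16C^2$, and let $H=\{y:\min_jV_j(y)\ge p\}$. By Fubini's theorem, $\mathbb E\,\F(H)=(1-p)^n\le e^{-16C^2}$.

Suppose a ball $B(z,a)$ as in the statement has no sample point. Any ball of radius $ta$ inside it has mass at least $2pt^d$. For $y\in B(z,\frac a{2d})$, the ball $B(y,(1-\frac1{2d})a)$ is thus empty and has mass at least $2p(1-\frac1{2d})^d\ge p$, so $y\in H$. Hence $\F(H)\ge2p(2d)^{-d}\ge n^{-2d}$. By Markov's inequality and \eqref{eq:num}, this has probability at most $n^{2d}e^{-16C^2}\le\delta$.
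\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
The upper bound on $k$ reads $u_M^{-1}(\eps f_M/2)^d\ge\frac45(4\rho)^d$, which is at least $(3\rho)^d$. So $3\rho\le r_M$ and $l_M(3\rho)\le u_M(3\rho)\le\eps f_M/2$. The lower bound on $k$ and (c) give
\[l_M(s)+l_M(r_M-s)\ge48\eps f_M\qquad(0\le s\le r_M).\]
At $s=0$ this yields $\eps\le1/48$, since $l_M\le f_M$ by (a). At $s=3\rho$ it yields $l_M(r_M-3\rho)\ge47\eps f_M$, and the first inclusion follows from (a). The second then follows from (b).

By the first inclusion, $K_t$ is both open and closed in $\{f\ge(1-t\eps)f_M\}$. Each of its CCs is therefore a CC of that level set and contains a modal-set, which can only be $M$. So $K_t$ is connected.
\end{proof}

\section{Isolation Results}\label{app:isolation}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Pick $z\in M$. By Lemma~\ref{lem:level}, $B(z,2\rho)\subseteq K_{1/2}\subseteq U$. Lemma~\ref{lem:empty} gives a sample point in $B(z,\rho)$, and \eqref{eq:low} at that point shows that $\lambda\ge\theta(1-\eps/2)f_M$.

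Let $0\le t\le36$. If $f_k(x)\ge(1-t\eps)\lambda$, then
\[\theta f_k(x)\ge\theta^2(1-\eps/2)(1-t\eps)f_M\ge(1-(t+1)\eps)f_M\ge f_M/5.\]
For $x\in U$ we have $B(x,\rho)\subseteq B(M,r_M)$. So by \eqref{eq:up}, every sample point $x\in U$ satisfies
\begin{equation}\label{eq:key}
f_k(x)\ge(1-t\eps)\lambda\quad\Longrightarrow\quad r_k(x)\le\rho\ \text{ and }\ x\in B(K_{t+1},\rho).
\end{equation}
We use this three times.

\emph{Take $t=0$.} We get $r_k(\hat x)\le\rho$ and $\hat x\in B(K_1,\rho)$. Also $\theta\lambda\le f_M$ by \eqref{eq:up}.

\emph{Take $t=36$.} Let $A$ be the CC of $\hat x$ in $G((1-36\eps)\lambda)$. A vertex in $U$ has all its neighbors in $B(K_{37},2\rho)\subseteq U$. Hence $A\subseteq U$. A core added earlier, while processing some $x'$, lies in the CC of $x'$ in a subgraph of $G((1-36\eps)\lambda)$. If it met $A$ we would have $x'\in A\subseteq U$, contrary to the choice of $\hat x$. So the procedure adds $\hM=\{x\in A:f_k(x)>(1-4\eps)\lambda\}$.

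\emph{Take $t=4$.} Since $\hM\subseteq U$, we get $\hM\subseteq B(K_5,\rho)$.
\end{proof}

\section{Integrality Results}\label{app:integrality}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
The set $K=B(K_1,\rho)$ is compact and connected, contains $M$ and $\hat x$, and satisfies $B(K,2\rho)\subseteq K_2\subseteq U$. Let $a=r_k(\hat x)/2\le\rho$ and $N=\Xspl\cap B(K,a)$.

We have $v_d(2a)^d=k/(n\lambda)$, and $f\ge(1-2\eps)\theta\lambda\ge\lambda/4$ on $K_2$. By Lemma~\ref{lem:empty}, the balls $B(x,a)$, $x\in N$, cover $K$. They are closed, finitely many, and each meets $K$. Since $K$ is connected, so is their intersection graph.

By \eqref{eq:low}, each $x\in N$ has $f_k(x)\ge\theta^2(1-2\eps)\lambda>(1-4\eps)\lambda$. It also has $r_k(x)\ge2a$, because $\hat x$ maximizes $f_k$ over the sample points of $U$. So points of $N$ whose balls intersect are adjacent in $G((1-36\eps)\lambda)$. As $\hat x\in N$, it follows that $N\subseteq\hM$, and $M\subseteq K\subseteq B(\hM,a)$.
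\end{proof}

\section{$\epsilon_0$-modal sets}\label{app:eps}

Fix $\epsilon_0,\tilde\epsilon\ge0$. Following \cite{JK}, let $M$ be a CC of $\{f\ge g\}$, interior to the support, where $f_M=\max_Mf$ and $g=f_M-\epsilon_0\ge f_M/2$. The procedure now uses the graph at level $(1-36\eps)\lambda-\epsilon_0-\tilde\epsilon$ and the threshold $(1-4\eps)\lambda-\epsilon_0$. In the definition of admissibility, $g$ replaces $f_M$ in the upper bound, and the first lower bound becomes
\[24\eps(\sup f+\epsilon_0)+\tilde\epsilon\le l_M(\min\{r_M,r_s\}/2).\]
In (a) and (b), $D=\max\{g-f,0\}$ replaces $f_M-f$, and $B(M,r_M)\setminus M$ meets no modal-set. As in \cite{JK}, we also require $f_M-f(x)\le u_M(\|x-z\|)$ on $B(z,r_M)$ for some $z\in M$ with $f(z)=f_M$. Since $\{f\ge g\}$ has finitely many CCs, the proof of Proposition~\ref{prop:param} supplies such parameters.

\begin{theorem}[Extends Theorem~\ref{thm:main}]
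In this setting the conclusion of Theorem~\ref{thm:main} holds unchanged.
\end{theorem}

\begin{proof}
Put $g$ for $f_M$ in $\rho$, \eqref{eq:up} and \eqref{eq:low}, and let $K_t=\{x\in B(M,r_M):D(x)\le t\eps f_M\}$. Now $l_M(s)+l_M(r_M-s)\ge48\eps f_M+2\tilde\epsilon$. So $48\eps f_M+2\tilde\epsilon\le g$, and Lemma~\ref{lem:level} holds for $t\le T=37+\tilde\epsilon/(\eps f_M)$.

In Appendix~\ref{app:isolation}, use the point $z$ above; the bounds on $\lambda$ are unchanged. If $f_k(x)\ge(1-t\eps)\lambda-\epsilon_0-e$ with $t\le36$ and $e\in\{0,\tilde\epsilon\}$, then $\theta f_k(x)\ge g-(t+1)\eps f_M-e\ge g/5$. The three uses of \eqref{eq:key} thus go through with $K_1$, $K_T$ and $K_5$.

In Appendix~\ref{app:integrality}, $f\ge g-2\eps f_M\ge\frac{23}{24}g\ge\lambda/4$ on $K_2$. Points of $N$ have $f_k\ge\theta(g-2\eps f_M)>(1-4\eps)\lambda-\epsilon_0$. The rest is identical.
\end{proof}

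\section{Counterexamples}\label{app:counter}

We prove Proposition~\ref{prop:counter}. Fix $\eps=\sigma=10^{-3}$. Let $k=\lfloor\kappa n\rfloor$ for a small constant $\kappa$, let $n$ be large, and define $\delta$ by $C_{\delta,n}=\eps\sqrt k$. Then $\log(1/\delta)$ has order $\sqrt{n/\log n}$. Our densities have the form $\phi/Z$ with $\phi\le1.1$ and $Z=\int\phi$. We quote all levels, and $l_M,u_M$, in units of $1/Z$.

Put $\eta=\sqrt{\log n/n}$, and apply Lemmas~\ref{lem:mass} and~\ref{lem:empty} with $1/4$ in place of $\delta$. For small $\kappa$, the following hold together with probability at least $1/2$.
\begin{itemize}
\item[(i)] A sample point $x$ with $f_k(x)\ge0.8$ has $r_k(x)\le\sigma$ and $f_k(x)\le\max_{B(x,\sigma)}\phi+O(\eta)$.
\item[(ii)] Let $K$ be compact and connected, with $\phi\ge\mu\ge0.9$ on $B(K,2\sigma)$. Then one CC of $G(\mu-O(\eta))$ contains all sample points of $K$ and comes within $\sigma$ of every point of $K$.
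\end{itemize}
Item (i) is proved like \eqref{eq:up}. Item (ii) is proved like \eqref{eq:low} and Lemma~\ref{lem:int}, with $2a$ the smallest $k$-NN radius in the whole sample.

\subsection*{Without (c)}

Let $d=1$ and $\phi(x)=h(d(x,\{-5,5\}))$. Here $h$ interpolates linearly between $h(0)=1$, $h(1)=1-24\eps$, $h(5)=1-28\eps$ and $h(6)=0$, and then vanishes. For $M=\{5\}$ take $r_M=r_s=2$, $l_M=1-h$ and $u_M(t)=24\eps t$. Conditions (a) and (b) hold. So does Proposition~1 of \cite{JK}, with $A_M=[3,7]$ and separating set $\{0\}$. For small $\kappa$, $k$ is admissible, and the claimed bound is $l_M^{-1}(8\eps)=1/3$.

By (i), every $\lambda$ in the procedure is at most $1+O(\eta)$. By (ii), the sample points of $[-9,9]$ then lie in one CC of every graph examined. By (ii) again, some sample point within $\sigma$ of $-5$ has $f_k\ge1-\eps$, which exceeds every threshold $(1-4\eps)\lambda$. Each core therefore contains that point or misses $[-9,9]$. So with probability at least $1/2>6\delta$, every core is at Hausdorff distance at least $4$ from $M$.

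\subsection*{Without (b)}

Here a small plateau near a long modal-set produces the first core, which then blocks the core of the modal-set.

Let $d=2$, $R\ge10$, $M=[0,R]\times\{0\}$, $q=(-5,0)$ and $b=1-36\eps$. Let $w$ equal $b$ on $[0,R]$, fall linearly to $0$ at $9R$, and then vanish. For small $\gamma\ge0$ put
\[
\phi_\gamma(x)=\max\bigl\{w(d(x,M)),\ \ 1-\gamma-d(x,B(M,1)),\ \ 1+\gamma-d(x,B(q,1))\bigr\}.
\]
Let $E$ be the event that every core is at Hausdorff distance at least $R-1$ from $M$.

\emph{Step 1: for $\gamma=n^{-2/5}$, $E$ has probability at least $1/2$ under $\phi_\gamma$.} Assume (i) and (ii), and note that $\eta=o(\gamma)$. By (i), all sample points with $f_k>1-\gamma/2$ lie in $B(q,1+2\sigma)$. By (ii), they lie in one CC of every graph examined, and they include the first point processed, $x^*$, with $f_k(x^*)\ge1+\gamma-O(\eta)$. By (i), the graph $G(bf_k(x^*))$ has no vertex with $2\le\|x-q\|\le2.5$, and its edges have length at most $\sigma$. So the first core lies in $B(q,2)$, and is far from $(R,0)\in M$.

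Consider a later point $x\in B(M,R-1)$. If $f_k(x)>1-\gamma/2$, its CC contains $x^*$, as just shown. Otherwise the graph examined has level at most $b(1-\gamma/2)$, and its CC contains $x^*$ by (ii) with $K=B(M,R-1)$. In both cases no core is added. Every core but the first therefore contains a point outside $B(M,R-1)$, namely the point that created it. So $E$ holds.

\emph{Step 2: $E$ has probability greater than $7\delta$ under $\phi_0$.} Write $P_\gamma,P_0$ for the laws of the sample. The two normalized densities have ratio $1+O(\gamma)$, so by Cauchy--Schwarz
\[\tfrac14\le P_\gamma(E)^2\le P_0(E)\,(1+O(\gamma^2))^n.\]
Hence $P_0(E)\ge e^{-O(n^{1/5})}>7\delta$ for large $n$. Fix such an $n$.

\emph{Step 3: making $M$ the only modal-set.} Let $J=[-5,0]\times\{0\}$ and
\[\phi(x)=e^{-\zeta d(x,M)}\max\{\phi_0(x),\ 1-d(x,J)/\zeta\}.\]
As $\zeta\to0$, $\phi\to\phi_0$ in $L^1$. So for small $\zeta$, $E$ has probability greater than $6\delta$ under $\phi$.

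Let $h_c(t)=\max\{w(t),1-(t-c)_+\}$. Then $\phi$ is the maximum of the three functions obtained by multiplying $e^{-\zeta d(x,M)}$ by
\[h_1(d(x,M)),\qquad(1-d(x,J)/\zeta)_+,\qquad(1-d(x,B(q,1)))_+.\]
All three have convex level sets, the last two being log-concave. The second is maximal at $(0,0)$, where it equals the first. The third is maximal at $(-4,0)$, where it equals the second. So every nonempty level set of $\phi$ is connected and contains $M$. Thus $M$ is the only modal-set, and Assumption~\ref{ass} holds.

Take $r_M=8R$, $r_s=4R$, $u_M(t)=1-e^{-\zeta t}h_1(t)$ and $l_M(t)=1-e^{-\zeta t}h_6(t)$. Then (a) holds. So does Proposition~1 of \cite{JK}, since $A_M=B(M,8R)$ is an entire level set and there is nothing to separate it from. For small $\zeta$ we have $48\eps\le2l_M(2R)\le l_M(4R)$ and $u_M(1)\le\eps/2$. So (c) holds, and $k$ is admissible if $\kappa$ was chosen small in terms of $R$.

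The claimed bound is $l_M^{-1}(8\eps)<7$, while on $E$ every core has error at least $R-1$. Since $R$ is arbitrary, this proves Proposition~\ref{prop:counter}. \qed

\end{document}
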